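# Global Relaxation of an Inhibitory Neural Network with Finite Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrate-and-fire neurons with suprathreshold drive, each of which, on firing, instantaneously lowers the voltages of $K$ freshly chosen random targets. The pulse sizes have any distribution with finite mean, and no diffusion approximation is made. For leaky neurons, whose drift has slope between two negative constants, we prove that the rate equation has a unique steady state at every coupling strength. This state attracts exponentially fast every initial density that has finite mean and is bounded by a multiple of $(1+V^2)^{-1}$. Without leak we determine the long-time behavior of all such densities. The steady state attracts them all unless the pulse sizes are rational with a common denominator, in which case there is a continuum of periodic solutions. For leaky neurons we also show that the steady state describes large finite networks at long times, even after a fully synchronous start.

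## I. Introduction

A basic question about a spiking network is whether its activity settles to a constant rate or oscillates. Krapivsky and Redner [1] introduced a solvable inhibitory network in which voltages rise linearly and each spike lowers $K$ random voltages by $\Delta$. They computed the steady state and, within it, the mean lifetime $1+K\Delta$ and the survival probability of a neuron. Convergence to this state was inferred from simulations, and the inclusion of leak was left for future work. Convergence is not automatic. Inhibitory networks can oscillate when transmission is delayed [2], and finite pulses can make quadratic integrate-and-fire neurons oscillate without delay [3].

For leaky neurons with finite pulses, well-posedness of population equations was studied in [4], and stationary firing statistics were computed in [5,6]. Global convergence has been proved in two limiting descriptions. One replaces the pulses by a noiseless mean current [7,8]. The other adds a constant diffusion to that current, and for linear leak it was recently shown to relax at every inhibitory strength [9,10]. We know of no corresponding theorem for finite inhibitory pulses, where the noise is nonlocal and its intensity is itself proportional to the unknown firing rate. We prove one here, allowing also a nonlinear leak.

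In our network a voltage $V\le1$ obeys $\dot V=f(V)$ between events. At $V=1$ the neuron fires and is reset to $0$. At the same instant $K$ other neurons, chosen afresh for each spike, have their voltages lowered by independent amounts $\Delta>0$ with law $\rho$. Brackets denote averages over $\rho$, and we assume $\langle\Delta\rangle<\infty$. We treat the drift $f\equiv1$ of [1] and all *leaky* drifts, meaning
$$f\in C^1(-\infty,1],\qquad f(1)>0,\qquad -\Gamma\le f'\le-\gamma<0 . \tag{1}$$
The standard example is $f=1-\gamma V$ with $0<\gamma<1$. An initial probability density $P_0$ is *admissible* if it has finite mean and $(1+V^2)P_0$ is bounded.

Our main tool is an exact identity which expresses the firing rate as a weighted average of its own past. It has two antecedents. In deterministic inhibitory networks, small shifts of spike times propagate by convex combinations [11]. In the diffusion model, [10] studies the probability current with the true firing rate replaced by a reference rate. Our function $Z$ adapts this idea, and the integral of our $J$ is the analog of their auxiliary function $A$.

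We derive the identity in Sec. II and prove exponential relaxation of leaky neurons in Sec. III. Section IV treats $f\equiv1$, Sec. V a tagged neuron, and Sec. VI finite networks. A summary follows in Sec. VII, and three technical steps are proved in the Appendices.

## II. Rate Equation and an Averaging Identity

The voltage density of an infinite network obeys
$$\partial_tP+\partial_V(fP)=r\,\delta(V)+Kr\,\big[\langle P(V+\Delta,t)\rangle-P(V,t)\big],\qquad r(t)=f(1)P(1,t). \tag{2}$$
Here $K$ may be any positive number. Densities and the auxiliary functions below are extended by zero to $V>1$. We write $R(t)=\int_0^t r$.

Let $x(V)=\int_V^1dv/f(v)$ be the time needed to reach threshold without input, and let $T=x(0)$. A neuron with voltage $V$ at time $s$ is *scheduled* to fire at $y=s+x(V)$. A pulse at time $s$ changes $y$ to $\Phi(y,s)=s+x(V-\Delta)>y$, and
$$\partial_y\Phi=\frac{f(V)}{f(V-\Delta)}\in(0,1],\qquad \partial_s\Phi=1-\partial_y\Phi . \tag{3}$$

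Introduce $u=fP$ and the operator
$$Dh=(\partial_t+f\partial_V)h+Kr\,[h-\langle h(V+\Delta,t)\rangle].$$
Equation (2) becomes
$$Du=r\,\Sigma,\qquad \Sigma=f(0)\delta(V)+B,\qquad B=K\big\langle[f(V)-f(V+\Delta)]P(V+\Delta,t)\big\rangle . \tag{4}$$
Since $f$ is nonincreasing and Lipschitz, $0\le B\le C\sup u$. By a solution we mean a function $u$, bounded on bounded time intervals, that satisfies (4) in integrated form along the characteristics $\dot V=f(V)$. The delta function makes $u$ jump by $r(t)=u(1,t)$ when a characteristic crosses $0$.

Every initial density with bounded $fP_0$ has a unique global solution. Indeed, for $t<T$ the characteristic ending at $(1,t)$ has not crossed $0$, so $r(t)$ equals an initial value plus a time integral. Substitute this into the jump term. The unknown then appears only in time integrals of quadratic terms, and Picard iteration converges for a time depending only on $\sup fP_0$. The integrating factor $e^{KR}$ shows that the iteration preserves positivity.

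With the pulse rate $Kr$ regarded as given, the equation is linear, and its iterative solution is a sum over histories of pulses and resets. Thus $P$ is the law of a *tagged neuron* that receives Poisson pulses at rate $Kr(t)$, and $R(t)$ is its mean number of spikes. Its spikes are at least $T$ apart, so
$$R(t+T)-R(t)\le1 . \tag{5}$$
For $t<T$ the running supremum $m(t)$ of $u$ obeys $m(t)\le2m(0)+C\int_0^t m\,dR$. Gronwall's inequality and (5) exclude blow-up, and the construction can be repeated.

We now construct a second function that satisfies almost the same equation as $u$. Let $G(V,t)=\int_V^1P$, let $\chi$ be the indicator of $[0,1]$, and put
$$J=\chi+K\langle G(V,t)-G(V+\Delta,t)\rangle=\chi+K\,HP, \tag{6}$$
where $Hh(V)=\int_V^1\mathrm{Prob}(\Delta>V'-V)\,h(V')\,dV'$. The function $J$ is the mean number of neurons that one spike carries downward across the level $V$. It satisfies
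$$0\le J\le1+K,\qquad J(1,t)=1,\qquad \int J\,dV=1+K\langle\Delta\rangle .$$
Integrating (2) from $V$ to $1$ gives
$$\partial_tG=u-rJ . \tag{7}$$
In particular $G$ is locally Lipschitz, and the steady states are exactly the probability densities with $fP=rJ$ for a constant $r$.

Since $\partial_VG=-P$, Eq. (7) gives
$$(\partial_t+f\partial_V)G=-rJ,\qquad (\partial_t+f\partial_V)\,K\langle G(V+\Delta,t)\rangle=-Kr\langle J(V+\Delta,t)\rangle-B .$$
Also $f\partial_V\chi=f(0)\delta(V)$ for $V<1$. Combining these relations according to (6), we obtain
$$DJ=\Sigma . \tag{8}$$
Thus $u$ and $J$ have the same nonnegative source, weighted by $r$ in one case and by $1$ in the other.

To exploit this, fix $(V,t)$ and a realization of the Poisson pulses. Define a path $\xi_s$ backward in time from $\xi_t=V$. It follows the characteristics, moves up by $\Delta$ on passing backward through a pulse, and is killed if it exceeds $1$. All functions are taken to vanish on a killed path. For a set of times $I\subset(0,t]$, let
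$$k_{V,t}(I)=\mathbb E\,\#\{s\in I:\ \xi\text{ flows through }0\text{ at time }s\}+\mathbb E\int_IB(\xi_s,s)\,ds .$$
Suppose that $h$ is bounded on bounded time intervals and $Dh=w(t)\Sigma$. Iterating the integrated equation in the number of pulses gives
$$h(V,t)=\mathbb E\,h(\xi_s,s)+\int_{(s,t]}w\,dk_{V,t},\qquad 0\le s\le t . \tag{9}$$
Apply this to $u$ and $J$ at $V=1$, and write $k_t=k_{1,t}$:
$$r(t)=\int_{(0,t]}r\,dk_t+\mathbb E\,u(\xi_0,0),\qquad k_t((s,t])=1-\mathbb E\,J(\xi_s,s). \tag{10}$$
This is the averaging identity. The kernel depends on the solution, but it is always nonnegative and has mass at most one.

Identities and bounds are understood almost everywhere, and suprema and infima are essential ones. This causes no difficulty in (9). For fixed pulses, (3) shows that the scheduled times along $\xi$, and hence its zero crossings, depend diffeomorphically on $t+x(V)$. By Fubini's theorem they almost surely avoid any given null set, for almost every end point.

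## III. Approach to the Steady State

**Theorem 1.** *Let $f$ satisfy (1), let $K>0$, and let $\langle\Delta\rangle<\infty$. Equation (2) has exactly one steady state $P_*$, with firing rate $r_*>0$. There is $\mu>0$, depending only on $f$, $K$ and $\rho$, such that every admissible initial density gives*
$$|r(t)-r_*|+\sup_Vf\,|P(V,t)-P_*(V)|+\|P(\cdot,t)-P_*\|_1\le Ce^{-\mu t}, \tag{11}$$
*where $C$ may also depend on $P_0$.*

We first show that the kernel in (10) has short memory. We then bound $r$ above and below, deduce that the kernel mixes, and finally recover $P$ from $r$.

*Short memory.* Between events, $W=1-V$ obeys $\dot W\le-\gamma W$. A reset adds $1$ to $W$ and a pulse adds $\Delta$. By (5), a tagged neuron started at time $s$ satisfies
$$\mathbb E\,W_t\le e^{-\gamma(t-s)}W_s+C_1,\qquad C_1=\frac{1+K\langle\Delta\rangle}{1-e^{-\gamma T}} . \tag{12}$$
Choose $\ell>x(1-4C_1)$ with $e^{-\gamma\ell}\le1/4$. An interval of length $\ell$ is free of pulses with probability at least $p_1=e^{-K(1+\ell/T)}$.

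Put $a=4C_1/p_1$, and consider the expectation of $a+W_{s+\ell}$ on the event that the neuron has not fired. If $W_s\ge4C_1$, it is at most $a+W_s/2$. If $W_s\le4C_1$, the neuron fires unless it receives a pulse, so the expectation is at most $a(1-p_1)+2C_1$. In both cases it is at most $(1-p_1/4)(a+W_s)$. Iteration gives
$$\mathrm{Prob}(\text{no spike in }(s,t]\mid V_s=v)\le C(2-v)e^{-2\beta(t-s)}, \tag{13}$$
where $C$ and $\beta>0$ depend only on $f,K,\rho$.

If $\xi$ is alive at time $s$ and $\xi_s>v$, then a neuron started at $v$ and given the same pulses stays strictly below $\xi$. It therefore does not fire. Taking $2-v=e^{\beta(t-s)}$ in (13), and treating the cases $\xi_s>v$ and $\xi_s\le v$ separately, we find
$$\mathbb E\,\frac1{2-\xi_s}\le Ce^{-\beta(t-s)} \tag{14}$$
for every end point $V$.

Admissibility gives $u(V,0)\le C/(2-V)$. Also $J(V,s)\le\chi+K\,\mathrm{Prob}(V_s-\Delta<V)$, so Markov's inequality and (12) give $J(V,s)\le C/(2-V)$. Hence
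$$\mathbb E\,u(\xi_0,0)\le Ce^{-\beta t},\qquad \mathbb E\,J(\xi_s,s)\le C_0e^{-\beta(t-s)} . \tag{15}$$
For large $s$ we have $\mathbb EW_s\le C_1+1$, and $C_0$ can then be chosen independently of $P_0$.

The kernel also cannot concentrate near $s=t$. If $t-s<T$, then with probability at least $p=e^{-K}$ the path from $(1,t)$ meets no pulse. It then stays in $(0,1]$, where $J\ge1$. By (10),
$$k_t((t-T,t])\le1-p . \tag{16}$$

*Bounds on the rate.* Let $M_n$ be the supremum of $r$ on $[0,nT]$. Equations (10), (15) and (16) give
$$M_{n+1}\le(1-p)M_{n+1}+pM_n+Ce^{-\beta nT}.$$
The increments of $M_n$ are therefore summable, and $r$ is bounded.

Appendix A provides a time $t_1$ such that the infimum $m_n$ of $r$ on $[t_1,t_1+nT]$ is positive for every $n$. The same three equations give
$$m_{n+1}\ge(1-p)m_{n+1}+(p-Ce^{-\beta nT})m_n ,$$
that is, $m_{n+1}\ge(1-Ce^{-\beta nT}/p)\,m_n$. The product of these factors over large $n$ is positive. Thus $r\ge c>0$ on $[t_1,\infty)$.

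*Mixing.* For $s\ge t_1+T$, neurons that have received no pulse since their reset give $u(V,s)\ge pc$ on $[0,1]$. Choose $\Delta_0>0$ in the support of $\rho$. Whenever $V+\Delta_0\in[\frac13,\frac23]$,
$$B(V,s)\ge\frac{K\gamma pc}{f(0)}\int_{|\Delta-\Delta_0|\le1/3}\Delta\,\rho(d\Delta)>0 .$$
The pulse-free path from $(1,t)$ lies in this voltage range when $t-s$ is between $\ell_1=x(\frac23-\Delta_0)$ and $\ell_2=x(\frac13-\Delta_0)$. That path has probability at least $e^{-K(1+\ell_2/T)}$. For $t>t_1+T+\ell_2$ we conclude that
$$k_t(ds)\ge\kappa\,ds\quad\text{on }[t-\ell_2,t-\ell_1], \tag{17}$$
where $\kappa/c>0$ depends only on $f,K,\rho$.

Appendix B shows that a bounded function satisfying (10) and (15)–(17) converges exponentially:
$$|r(t)-r_\infty|\le Ce^{-\mu t}. \tag{18}$$
Here $r_\infty\ge c$. The exponent $\mu\in(0,\beta)$ depends only on $\beta,T,p,\kappa,\ell_1,\ell_2$ and the large-time value of $C_0$.

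*The voltage distribution.* Put $Z=u-r_\infty J$, so that $DZ=(r-r_\infty)\Sigma$. Applying (9) to $J$ at times $0$ and $s$ gives
$$k_{V,t}((0,s])\le\mathbb EJ(\xi_s,s)\le Ce^{-\beta(t-s)}.$$
Now apply (9) to $Z$. Using (15), (18) and $\mu<\beta$, we get $\sup_V|Z(V,t)|\le Ce^{-\mu t}$.

For $\lambda>0$ and bounded $z$, consider the Volterra equation
$$fh=z+\lambda K\,Hh . \tag{19}$$
It has a unique locally bounded solution, and
$$\sup|fh|\le C_\lambda\sup|z|. \tag{20}$$
To prove (20), choose $v$ with $f(v)\ge2\lambda K\langle\Delta\rangle$. Gronwall's inequality bounds $h$ on $[v,1]$. For $V<v$ we have $|h(V)|\le\sup|z|/f(v)+\frac12\sup_{[V,1]}|h|$. This bounds $h$ everywhere, and (19) then bounds $fh$.

Let $P_\lambda$ be the solution with $z=\lambda\chi$. The difference $P-P_{r_\infty}$ solves (19) with $\lambda=r_\infty$ and $z=Z$, so
$$\sup f|P-P_{r_\infty}|\le Ce^{-\mu t}.$$
By (12) the means of $P$ are bounded, and by Fatou's lemma $P_{r_\infty}$ has finite mean. Splitting the integral at $V=-e^{\mu t/2}$ gives $\|P-P_{r_\infty}\|_1\le Ce^{-\mu t/2}$. Thus $P_{r_\infty}$ has mass one and is a steady state.

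Every steady state is one of the $P_\lambda$. The Neumann series of (19) shows that $P_\lambda$ increases with $\lambda$, strictly on $[0,1]$, so only one of them has mass one. Hence $r_\infty=r_*$ does not depend on $P_0$.

Finally, increase $t_1$ so that we may take $c=r_*/2$, and repeat the argument. All the constants that determine $\mu$ are now independent of $P_0$. Halving $\mu$ gives (11). ∎

## IV. Neurons without Leak

When $f\equiv1$ the term $B$ vanishes, and (17) is lost. The outcome now depends on the arithmetic of the pulse sizes. Integrating $P=rJ$ shows that a steady state has
$$r_*=(1+K\langle\Delta\rangle)^{-1}.$$

Call $\rho$ *commensurate* if $q\Delta$ is almost surely an integer for some positive integer $q$, and take the least such $q$. In that case define
$$\varphi(V)=\frac1q\sum_{j\in\mathbb Z}P_0(V+j/q).$$
For admissible $P_0$ this function is bounded, with period $1/q$ and average one. If $\rho$ is not commensurate, set $\varphi\equiv1$.

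**Theorem 2.** *Let $f\equiv1$, $K>0$ and $\langle\Delta\rangle<\infty$, and let $P_0$ be admissible. For each $t$ the equation*
$$P^\varphi=r_*\,\varphi(V-t)\,[\chi+K\,HP^\varphi] \tag{21}$$
*has a unique integrable solution. The function $P^\varphi$ solves (2), and as $t\to\infty$,*
$$\|P(\cdot,t)-P^\varphi(\cdot,t)\|_1+\int_t^{t+1}|r(s)-r_*\varphi(-s)|\,ds\to0 . \tag{22}$$
*If $\varphi\equiv1$, then $P^\varphi$ is the unique steady state $P_*$. Otherwise it is a nonstationary solution of period $1/q$.*

To prove this, put $Z=P-r_*\varphi(V-t)J$. The factor $\varphi(V-t)$ is unchanged by the drift, by pulses and by resets. Equations (4) and (8) therefore give
$$DZ=Z(1,t)\,\delta(V),\qquad Z(1,t)=r(t)-r_*\varphi(-t).$$
This is the *linear* master equation of the tagged neuron. Consequently $\|Z(t)\|_1$ is nonincreasing. Since a neuron fires at most once per unit time, the second term of (22) is at most $\|Z(t)\|_1$.

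The integral of $\varphi$ over any interval of length $\Delta$ equals $\Delta$. Hence the positive operator $r_*K\varphi(V-t)H$ multiplies integrals by $r_*K\langle\Delta\rangle=1-r_*<1$. It follows that (21) has a unique integrable solution, that this solution is a probability density, and that
$$\|P(t)-P^\varphi(t)\|_1\le(1+K\langle\Delta\rangle)\,\|Z(t)\|_1 . \tag{23}$$
The density $P^\varphi(\cdot,0)$ is bounded, by (21). The solution started from it has $Z\equiv0$, so it equals $P^\varphi$ at all times, and its rate is $r_*\varphi(-t)$. It remains to show that $\|Z(t)\|_1\to0$ for the given $P_0$.

The total inhibition received by the tagged neuron is $\Lambda(R(t))$, where $\Lambda$ is a compound Poisson process with mean $K\langle\Delta\rangle$ per unit of its argument. Let $X_t=t-\Lambda(R(t))$ and $X^*_t=\sup_{s\le t}X_s$. A neuron started at $v<1$ has spike count and voltage
$$n_t=\max(0,\lfloor v+X^*_t\rfloor),\qquad V_t=v+X_t-n_t . \tag{24}$$

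We claim that $X^*_t\to\infty$ almost surely. First, $R(t)\to\infty$. Otherwise the neuron would receive finitely many pulses and fire infinitely often, contradicting $R(t)=\mathbb En_t$. Next, suppose that $t\le(K\langle\Delta\rangle+\frac12)R(t)$ for all large $t$. Then
$$R(t)\le1+\mathbb EX^*_t\le C+\tfrac12R(t)+\mathbb E\sup_{\sigma\le R(t)}\big[K\langle\Delta\rangle\sigma-\Lambda(\sigma)\big].$$
The last term is $o(R(t))$ by the law of large numbers and bounded convergence, which is a contradiction. So $t>(K\langle\Delta\rangle+\frac12)R(t)$ along a sequence of times tending to infinity. Along this sequence $X_t\to\infty$ almost surely, which proves the claim.

Once $X^*_t\ge-v$, the voltage in (24) depends on $v$ only modulo $1$. Two neurons whose voltages differ by an integer therefore eventually merge when given the same pulses. The same is true from any starting time $s$. Writing $\bar Z(V,s)=\sum_jZ(V+j,s)$, we obtain by dominated convergence
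$$\lim_{t\to\infty}\|Z(t)\|_1\le\int_0^1|\bar Z(V,s)|\,dV\quad\text{for every }s . \tag{25}$$

Resets are invisible modulo $1$. The modulus of the $n$th Fourier coefficient of $\bar Z(\cdot,s)$ is therefore its initial modulus times
$$\exp\big[-KR(s)\langle1-\cos2\pi n\Delta\rangle\big]. \tag{26}$$
This tends to zero unless $n=0$ or, in the commensurate case, $q$ divides $n$.

The exceptional coefficients vanish initially. In the incommensurate case this is the statement $\int Z=0$. In the commensurate case, telescoping in (6) gives $\sum_jJ(V+j/q,0)=q/r_*$, and hence $\sum_jZ(V+j/q,0)=0$.

The Fejér sums of $\bar Z(\cdot,0)$ thus evolve to zero. They approximate $\bar Z(\cdot,0)$ in $L^1$, and the evolution on the circle does not increase the $L^1$ norm. So the right side of (25) tends to zero as $s\to\infty$. ∎

The simulation shown in [1] uses $\Delta=1/50$ and a uniform initial density, for which $\varphi\equiv1$. Contrary to the expectation expressed there, other initial conditions need not reach the steady state. For $P_0=1+\cos100\pi V$ on $[0,1]$, the rate approaches $r_*(1+\cos100\pi t)$ in the sense of (22).

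For a single irrational $\Delta$, convergence always holds but can be arbitrarily slow. Given any times $t_j$, choose distinct positive integers $n_j$ with $K(1+t_j)(1-\cos2\pi n_j\Delta)\le1$, and take
$$P_0=1+\sum_{j\ge1}2^{-j}\cos2\pi n_jV\quad\text{on }[0,1].$$
Formula (26) applies to $P$ as well. It also applies to $P_*$, whose coefficients with $n\ne0$ must therefore vanish. With (5) this gives $\|P(t_j)-P_*\|_1\ge2^{-j-1}/e$. Thus for pulses of one fixed size, the conclusion of Theorem 1 holds for every leak $0<\gamma<1$ in $f=1-\gamma V$ and fails at $\gamma=0$.

## V. Lifetime of a Tagged Neuron

Let $S(t|t_0)$ be the probability that a neuron reset at time $t_0$ does not fire during the following time $t$. Let $S_*(t)$ be the same quantity in the steady state, and assume that $P_0$ is admissible.

Poisson inputs with rates $Kr$ and $Kr_*$ can be coupled so that they differ on a time interval with probability at most $K\int|r-r_*|$ over that interval. For leaky neurons, Theorem 1 and (13) therefore give
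$$\sup_t|S(t|t_0)-S_*(t)|\le Ce^{-\mu t_0},\qquad S(t|t_0)\le Ce^{-2\beta t}. \tag{27}$$
The second bound holds throughout the transient.

In the steady state the spikes form a renewal process of rate $r_*$. Integrating $fP_*=r_*J$ gives the mean lifetime
$$\int_0^\infty S_*(t)\,dt=\frac1{r_*}=\frac{1+K\langle\Delta\rangle}{\int fP_*\,dV}, \tag{28}$$
which extends the value $1+K\Delta$ of [1]. For linear leak, the Laplace transform of $P_*$ and the Fourier transform of the lifetime density are given by the formulas of [6] with input rate $Kr_*$. Theorem 1 shows that those formulas describe the eventual behavior of every admissible initial state.

For $f\equiv1$, the same coupling and (22) let us replace $r(s)$ by $r_*\varphi(-s)$ on $[t_0,t_0+t]$, with an error that vanishes as $t_0\to\infty$. In the commensurate case the neuron can fire only at times $t_0+j/q$, and its lifetime depends only on the total inhibition received between consecutive such times. Each of these intervals contains on average $Kr_*/q$ pulses, whatever $\varphi$ is. Hence $S(t|t_0)\to S_*(t)$ in all cases. The staircase survival law of [1] is therefore reached even when the network oscillates forever.

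## VI. Finite Networks

We return to $N$ leaky neurons, with $K<N$ a fixed positive integer. Each spike goes to $K$ distinct other neurons, chosen uniformly. Neurons that reach threshold together are processed one at a time, so a pulse can pull one of them back before it fires.

Let $P^N(t)$ be the empirical voltage distribution, and let $NR_N(t)$ be the number of spikes up to time $t$. Let $d$ be the bounded-Lipschitz distance in the variable $x(V)$, defined by test functions whose supremum and Lipschitz constant are at most one. It metrizes weak convergence.

**Theorem 3.** *Let $f$ satisfy (1) and let $\langle\Delta\rangle<\infty$. If $P^N(0)$ converges weakly to a probability law with finite mean, atoms being allowed, then*
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\,d(P^N(t),P_*)=0 . \tag{29}$$
*For arbitrary initial voltages,*
$$\lim_{N\to\infty}\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,d(P^N(s),P_*)\,ds=0 . \tag{30}$$

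The proof uses a coupling by rank, a device familiar from particle systems with selection [12]. List the scheduled times in increasing order. A spike replaces $y_1$ by $y_1+T$, replaces $y_j$ by $\Phi(y_j,y_1)$ at $K$ random ranks $j\ge2$, and re-sorts the list.

Run two networks with the same ranks and pulse sizes at their $n$th spikes, for every $n$. By (3), the replacements do not increase the maximum distance between the two lists, and neither does sorting. Lists that start within $\varepsilon$ of each other thus remain within $\varepsilon$ after any equal number of spikes.

Obtain the second network, marked by a tilde, by delaying the initial scheduled times by independent amounts uniform on $[0,\varepsilon]$. Its initial distribution converges to a density $\tilde P_0$. This density is admissible. Indeed, the delay changes $2-V$ by a bounded factor, so the mean is finite and Markov's inequality gives $f\tilde P_0\le C_\varepsilon/(2-V)$. By Appendix C, $\tilde P^N(t)$ and $\tilde R_N(t)$ converge to the corresponding solution of (2).

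The $n$th spike times of the two networks differ by at most $\varepsilon$, so
$$\tilde R_N(t-\varepsilon)\le R_N(t)\le\tilde R_N(t+\varepsilon).$$
Each spike changes $K+1$ scheduled times. Therefore
$$d(P^N(t),\tilde P^N(t))\le\varepsilon+2(K+1)\big[\tilde R_N(t+\varepsilon)-\tilde R_N(t-\varepsilon)\big].$$
Let $N\to\infty$ and then $t\to\infty$. By Theorem 1, the upper limit in (29) is at most $\varepsilon+4(K+1)r_*\varepsilon$. Since $\varepsilon$ is arbitrary, (29) follows.

Suppose that (30) fails. Then along a subsequence there are times $t_N\to\infty$ at which the time average exceeds a fixed positive number. The bound (12) also holds for the network average of $W$, because $R_N$ satisfies (5). We may therefore take $t_N$ so large that the mean of $W$, averaged over $[0,t_N]$, is at most $C_1+1$.

Restart each network at an independent uniform time in $[0,t_N]$. Along a further subsequence, the new initial distributions converge in law to a random distribution that almost surely has finite mean. By Skorokhod's representation we may take this convergence to be almost sure. Conditioning on the initial state and using the boundedness of $d$, we get (29) for the restarted networks. But for fixed $t$, their value of $\mathbb E\,d(P^N(t),P_*)$ differs from the original time average by $O(t/t_N)$. This is a contradiction. ∎

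## VII. Summary

With instantaneous annealed inhibition and a nonincreasing drift, the firing rate is an average of its own past, up to a term carrying the initial data. A leak of the form (1) makes this average mix. Every admissible density then relaxes exponentially to a unique steady state, for any connectivity and any pulse law with finite mean. The same state governs large finite leaky networks in both orders of the limits $N\to\infty$ and $t\to\infty$, in the sense of (29) and (30). Without leak, the only obstruction to convergence is the conserved phase $V-t$ modulo $1/q$.

We have not determined the optimal exponent $\mu$, and Theorem 3 gives no rate in $N$. Transmission delays and quenched coupling are not covered by these results.

## Appendix A: Positivity of the Firing Rate

Assume (1). We bound $r$ from below by keeping only selected histories of the tagged neuron.

We first find an interval on which $r$ is bounded away from zero. The rate is not identically zero, since without pulses every neuron fires. Choose disjoint compact intervals $I_0<I_1$ inside a window shorter than $T$, each with $\int r>0$. Keep the histories with a reset at $s_0\in I_0$, a single pulse at $s_1\in I_1$, and the next spike at $t=\Phi(s_0+T,s_1)$. Solving for $s_0=\sigma(t,s_1)$ gives
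$$r(t)\ge Ke^{-KR(t)}\langle g_\Delta(t)\rangle,\qquad g_\Delta(t)=\int_{I_1}r(s_1)\,h(\sigma)\,\partial_t\sigma\,ds_1,$$
where $h=r\mathbf 1_{I_0}$ and the integrand is zero where $\sigma$ is undefined.

For fixed $\Delta$, the function $g_\Delta$ would be continuous if $h$ were continuous and supported near $I_0$. Moreover $|\partial_t\sigma/\partial_{s_1}\sigma|=1/\partial_s\Phi$ is bounded, by (1) and (3). Changing variables from $s_1$ to $\sigma$ gives $\sup|g_\Delta|\le C_\Delta\|h\|_1$. Approximating $h$ in $L^1$ now shows that $g_\Delta$ is continuous.

By Fatou's lemma $\langle g_\Delta\rangle$ is lower semicontinuous, and its integral is positive. Hence $r\ge c_0>0$ on some open interval $I$, which we take shorter than $T$.

Next choose $0<a_-\le a_+$ with $\rho([a_-,a_+])>0$, and fix pulse sizes $\Delta_1,\Delta_2,\ldots$ in this range. Keep the histories with a reset at $s_0$ and exactly $m$ pulses before the next spike, at times $s_0<s_1<\dots<s_m$ all in $I$. By (3), the spike time is a $C^1$ function on this open simplex, with positive derivative in $s_0$. Solving for $s_0$ and applying Fatou's lemma shows that the image of Lebesgue measure has a lower semicontinuous density. This density is positive on the range of the function.

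The range is an interval. Letting all the $s_j$ approach either end of $I$ shows that it contains $I+x_m$, where $x_m=x(-\Delta_1-\dots-\Delta_m)$. By (1),
$$x(-ma_-)\le x_m\le x(-ma_+),\qquad x_m\to\infty,\qquad x_{m+1}-x_m\le\frac{a_+}{f(-ma_-)}\to0 .$$
The intervals $I+x_m$ therefore cover a half-line $[t_1,\infty)$ that does not depend on the chosen sizes.

Multiply the $m$th density by $c_0^{m+1}\big(K\rho([a_-,a_+])\big)^me^{-KR(t)}$, sum over $m$, and average over independent sizes conditioned to lie in $[a_-,a_+]$. The result is a lower bound for $r$ that is lower semicontinuous and positive on $[t_1,\infty)$. It has a positive minimum on every compact subinterval.

## Appendix B: A Renewal Estimate

We prove (18) by a time-inhomogeneous version of the classical coupling argument of renewal theory [13]. Move the time origin to a large time, beyond $t_1+T$, and discard the part of $k_t$ before it. Since $r$ is bounded, (10) and (15) become
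$$r(t)=\int r\,dk_t+O(e^{-\beta t}),\qquad 0\le1-k_t((s,t])\le C_0e^{-\beta(t-s)}. \tag{B1}$$
Equation (16) still holds, and (17) holds for $t>\ell_2$.

Consider the Markov chain that jumps backward from $t$ according to $k_t$, and to $0$ with the remaining probability. Set $r(0)=0$. For $t>b\ge\ell_2$, let $\nu_t$ be the law of its first position in $[0,b]$. By (16), the chain makes on average at most $1/p$ visits to any interval $(s,s+T]$ with $s\ge0$. Summing (B1) over the visits above $b$ gives
$$r(t)=\int r\,d\nu_t+O(e^{-\beta b}),\qquad \nu_t([0,b-z])\le C_2e^{-\beta z}\quad(z\ge0), \tag{B2}$$
with $C_2=C_0/[p(1-e^{-\beta T})]$.

We next show that the laws $\nu_t$ share a common part. The sum of convolution powers
$$g=\sum_{n\ge2}\kappa^n\,\mathbf 1_{[\ell_1,\ell_2]}^{*n}$$
is continuous, and it is positive on some half-line $[L,\infty)$. A sequence of steps of length at least $\ell_1$ that ends in $(b-\ell_1,b]$ has not entered $[0,b]$ earlier. Hence (17) gives $\nu_t(ds)\ge g(t-s)\,ds$ on that interval.

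Choose $L'>0$ with $C_2e^{-\beta L'}\le\frac12$. By the second bound in (B2), applied at level $b+L+L'$, a chain started at any $t\ge b+L$ visits $[b+L,b+L+L']$ with probability at least $\frac12$. All the $\nu_t$ with $t\ge b+L$ therefore dominate a single measure of mass
$$\theta=\tfrac12\,\ell_1\min_{[L,\,L+L'+\ell_1]}g>0 .$$

Let $\omega(b)$ be the oscillation of $r$ on $[b,\infty)$, and set $\omega(b)=2\sup r$ for $b\le0$. Subtract the first relation in (B2) at two times beyond $b+L$. The common part cancels. Couple the remainders independently, and classify the resulting pairs by their smaller position. For any integer $n\ge1$ this gives
$$\omega(b+L)\le(1-\theta)\,\omega(b-n)+2C_2\sum_{j\ge n}e^{-\beta j}\omega(b-j-1)+Ce^{-\beta b}. \tag{B3}$$
Choose $n$ large, and then $\mu\in(0,\beta)$ small, so that
$$\zeta=(1-\theta)e^{\mu(L+n)}+2C_2\sum_{j\ge n}e^{-\beta j+\mu(L+j+1)}<1 .$$
Take $\Omega\ge Ce^{\mu L}/(1-\zeta)$ so large that $\omega(b)\le\Omega e^{-\mu b}$ for all $b\le\ell_2+L$. Then (B3) extends this bound to all $b$, in steps of length $L$. This proves (18), with the stated dependence of $\mu$.

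## Appendix C: The Large-$N$ Limit

Assume (1), and suppose that $P^N(0)$ converges weakly, in probability, to an admissible density. We show that $P^N(t)\to P(t)$ and $R_N(t)\to R(t)$ in probability for every $t$.

We first exclude bursts. Divide a fixed interval $[0,mT)$ into cells of length $\eta$, where $T/\eta$ is an integer. A scheduled time can enter a cell initially, through a pulse, or through a reset. Let $Nw_n$ be the largest number of entries of the first two kinds into any one cell after $n$ spikes. Since $fP_0$ is bounded, $w_0\le C\eta+o(1)$.

A reset entry comes from a spike in the cell a time $T$ earlier, and each spike uses up an entry into its own cell. Thus no cell has received more than $mNw_n$ entries of all kinds.

By (3), a pulse of size $\Delta$ can move scheduled times into a given cell only from an interval in $[0,mT)$ of length at most $(1+\Gamma\Delta/f(1))\eta$. The next spike therefore produces at most $Cw_n$ pulse entries into that cell in conditional mean, with $C$ independent of $\eta$. It never produces more than $K$.

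There are at most $mN$ spikes and finitely many cells. Doob's inequality gives, uniformly in $n$,
$$w_n\le C\eta+\frac CN\sum_{i<n}w_i+o(1),$$
where $o(1)\to0$ in probability at fixed $\eta$. By Gronwall's inequality, $R_N$ increases by at most $C\eta+o(1)$ over each cell. Hence $R_N$ is tight, and its limit points are Lipschitz.

For $\psi\in C^1_c(\mathbb R)$, the integral $\int\psi\,dP^N$ changes at rate $\int f\psi'\,dP^N$ between spikes. At a spike it changes by $O(1/N)$, with conditional mean
$$\frac1N\Big[\psi(0)-\psi(1)+K\int\langle\psi(V-\Delta)-\psi(V)\rangle\,dP^N\Big]+O(N^{-2}).$$
The accumulated martingale is $O(N^{-1/2})$. No mass escapes to $-\infty$, because the mean total inhibition per neuron is at most $mK\langle\Delta\rangle$. So $(P^N,R_N)$ is tight.

Extend $f$ to a positive Lipschitz $C^1$ function on the line. Every limit point is supported in $V\le1$ and solves
$$\partial_tP+\partial_V(fP)=r\,[\delta(V)-\delta(V-1)]+Kr\,[\langle P(V+\Delta)\rangle-P]$$
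on the whole line, with $r=\dot R$ bounded. For given $r$ this equation is linear. Duhamel's formula shows that $P$ has a density, that $fP$ is bounded, and that $fP$ drops by $r(t)$ across $V=1$. Since $P$ vanishes above $1$, we have $r(t)=f(1)P(1,t)$. Every limit point is thus the unique solution of Sec. II.

## References

[1] P. L. Krapivsky and S. Redner, *Steady state of an inhibitory neural network*, arXiv:nlin/0105058 (2001).

[2] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[3] D. S. Goldobin, M. di Volo, and A. Torcini, *Discrete synaptic events induce global oscillations in balanced neural networks*, arXiv:2311.06159.

[4] G. Dumont and J. Henry, *Population density models of integrate-and-fire neurons with jumps: well-posedness*, J. Math. Biol. **67**, 453 (2013).

[5] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[6] S. Olmi, D. Angulo-Garcia, A. Imparato, and A. Torcini, *Exact firing time statistics of neurons driven by discrete inhibitory noise*, arXiv:1703.04500.

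[7] A. Mauroy and R. Sepulchre, *Global analysis of a continuum model for monotone pulse-coupled oscillators*, arXiv:1102.4511.

[8] J. A. Carrillo, X. Dou, P. Roux, and Z. Zhou, *Classical solutions of a mean field system for pulse-coupled oscillators: long time asymptotics versus blowup*, arXiv:2404.13703.

[9] D. Bhattacharya, *Global contraction and relaxation in inhibitory noisy integrate-and-fire networks*, arXiv:2612.15302.

[10] *Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals*, arXiv:2612.25111.

[11] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002); S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[12] J. Bérard and J.-B. Gouéré, Commun. Math. Phys. **298**, 323 (2010).

[13] T. Lindvall, *Lectures on the Coupling Method* (Wiley, New York, 1992).
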